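# Minimax Communication Rates for Decentralized Sequential Change Detection in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study change detection by $K$ sensors whose log-likelihood ratios have continuous paths. There is no feedback, and each sensor may send, on average, $R$ messages per unit of Kullback–Leibler information that it collects. Fellouris and Moustakides proved that their D-CUSUM rule loses at most $4K\Delta$ relative to the centralized optimum in every such model, where $\Delta\asymp\max\{R^{-1},R^{-1/2}\}$. We determine how far this uniform guarantee can be improved, up to absolute multiplicative and additive constants and for large false alarm periods. Among deterministic rules that must work in all models with independent sensors, the order $K\Delta$ is optimal. Among randomized rules, the optimal order is $K\log^2(2+R)/R$, and a multiscale version of D-CUSUM attains it. The lower bounds allow messages of unlimited size. The second also holds, in a suitable model, for rules that know the model, if the rates at which the sensors acquire information may be dependent. Thus, as the network grows, a uniformly bounded loss requires a rate of order $K^2$ without randomization and of order $K\log^2K$ with it.

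## 1. Introduction

Consider $K$ sensors that watch for the same event and report over one-way links to a fusion center, which has to announce the event promptly. Every report costs energy. It is therefore natural to ask how much extra delay, relative to a center that sees all the data, must be paid for a given number of reports.

Mei [11] showed that one-bit messages suffice to match the centralized delay to first order. Banerjee and Veeravalli [1] retained this property while skipping observations. Fellouris and Moustakides [4] obtained a bounded additive loss with a rule called D-CUSUM, in which a sensor transmits whenever its log-likelihood ratio has moved by $\Delta$. Related results for sequential tests appear in [3], [5] and [15].

Theorem 1 of [4] bounds the loss of D-CUSUM by $4K\Delta$. The bound holds for every false alarm period and every model with continuous paths. In particular, information may reach the sensors at random rates that the fusion center does not observe. The bound is expensive in a large network, however: keeping it bounded takes of the order of $K^2$ messages per unit of information. We know of no earlier lower bound for this uniform problem.

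We find the optimal order of the uniform loss at every communication rate $R$ and for every $K\ge2$. Call a rule *universal* if it is built from the local log-likelihood ratios alone and meets the constraints in every model with independent sensors, as D-CUSUM does. For large false alarm periods, and up to absolute multiplicative and additive constants, the results are as follows.

| Class of rules | Optimal worst-case loss | Rate for bounded loss |
|---|---|---|
| Universal, deterministic | $K\max\{R^{-1},R^{-1/2}\}$ | $K^2$ |
| Universal, randomized | $K\log^2(2+R)/R$ | $K\log^2K$ |
| Tailored to the model, with dependent information rates allowed | $K\log^2(2+R)/R$ | $K\log^2K$ |

Thus the order $K\Delta$ in [4] cannot be improved when $\Delta\ge1$, and it cannot be improved deterministically for any $\Delta$. When $\Delta$ is small, private coin tosses reduce it to $K\Delta^2\log^2(1/\Delta)$ at the same message rate, and both logarithms are necessary.

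Section 2 sets up the problem and discusses the closest earlier schemes. Section 3 introduces the new rule and establishes the upper and lower bounds. Section 4 comments on their scope. Appendices A–C contain the remaining proofs.

## 2. Sequential Change Detection

Time is continuous. Sensor $k$ has a right-continuous filtration $\{\mathscr F^k_t\}$, and $\{\mathscr F_t\}$ is the global filtration. The pre-change and post-change laws $\mathsf P_\infty$ and $\mathsf P_0$ are locally equivalent, with a continuous log-likelihood ratio $u$ and $u_0=0$. A change at time $\tau$ corresponds to the law $\mathsf P_\tau$ with density $\exp(u_t-u_{t\wedge\tau})$ with respect to $\mathsf P_\infty$ on $\mathscr F_t$. We set $A:=\langle u\rangle/2$ and assume that $A_t\to\infty$ almost surely under $\mathsf P_0$ and $\mathsf P_\infty$.

We call the model *orthogonal* if $u=\sum_k u^k$, where:

- each $u^k$ is continuous, $\{\mathscr F^k_t\}$-adapted and starts at $0$;
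- with $A^k:=\langle u^k\rangle/2$, each $u^k+A^k$ is a $(\mathsf P_\infty,\{\mathscr F_t\})$-local martingale;
- $\langle u^j,u^k\rangle=0$ for $j\ne k$.

Then $A=\sum_kA^k$. By Girsanov's theorem, $u^k$ has drift $-dA^k$ before the change and $+dA^k$ after it. We call $A^k$ the *clock* of sensor $k$; it measures the Kullback–Leibler information collected there.

We call the model *independent* if the sensors are independent under both laws and the $u^k$ are their continuous local log-likelihood ratios. This is the setting of [4, Section 3.1], and every independent model is orthogonal. Orthogonal models also cover signals in independent Brownian noises whose amplitudes are observed locally but are dependent across sensors.

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1. The centralized setup

We use the Kullback–Leibler form [13] of Lorden's criterion [10]. An alarm time $\mathcal T$ must satisfy $\mathsf E_\infty[A_{\mathcal T}]\ge\gamma$, and its delay is

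$$\mathcal J[\mathcal T]:=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathsf E_\tau[(A_{\mathcal T}-A_\tau)^+\mid\mathscr F_\tau].\tag{2.1}$$

When finite, these quantities equal the ones written in terms of $u$ in [4].

The CUSUM rule $\mathcal S_\nu:=\inf\{t:u_t-\inf_{s\le t}u_s\ge\nu\}$ satisfies

$$\mathsf E_\infty[A_{\mathcal S_\nu}]=e^\nu-\nu-1,\qquad \mathcal J[\mathcal S_\nu]=e^{-\nu}+\nu-1.\tag{2.2}$$

It is optimal when $e^\nu-\nu-1=\gamma$; see [13], [2]. We write $\mathcal S$ for this optimal rule and call $\mathcal J[\mathcal T]-\mathcal J[\mathcal S]$ the *loss* of $\mathcal T$. By (2.2), $\mathcal J[\mathcal S]\ge\log(1+\gamma)-1$ for all $\gamma$, and $\mathcal J[\mathcal S]\le\log\gamma$ for large $\gamma$.

### 2.2. The decentralized setup

A decentralized rule consists of $K$ *sensor maps* and a *fusion map*, all measurable and non-anticipating. A sensor map turns the local observations into a locally finite sequence of time-stamped messages, which are delivered instantly. The fusion map turns the received sequences into an alarm time $\mathcal T$. All maps may use a random seed $\zeta$ that is independent of the data. We place no restriction on local memory or on the message alphabet.

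Let $\mathscr G_t$ be $\mathscr F_t$ enlarged by the messages sent up to $t$ and the events $\{\mathcal T\le s\}$, $s\le t$. For a randomized rule, we condition on $\mathscr G_\tau$ in (2.1).

Let $m^k_t$ be the number of messages sent by sensor $k$ up to time $t$. A rule is *$(\gamma,R)$-admissible* in a model if $\mathsf E_\infty[A_{\mathcal T}]\ge\gamma$ and, for all $k$ and $\tau$,

$$\mathsf E_\tau[(m^k_{\mathcal T}-m^k_\tau)^+\mid\mathscr G_\tau]\le R\,\mathsf E_\tau[(A^k_{\mathcal T}-A^k_\tau)^+\mid\mathscr G_\tau]+R+1.\tag{2.3}$$

This follows [4], where communication is controlled through the expected information per message. Only messages between the change and the alarm are charged, which strengthens the lower bounds. The rules behind our upper bounds obey the same rate before the change.

A rule is *universal* if its maps depend only on $(K,R,\gamma)$, sensor $k$ uses the data only through the paths of $u^k$ and $A^k$, and the rule is admissible in every independent model.

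#### 2.2.1. D-CUSUM

For $h>0$, let $q^k_h(t)$ be the point of $h\mathbb Z$ most recently visited by $u^k$. Then $|u^k-q^k_h|<h$, and $q^k_h$ moves by steps of $\pm h$.

**Lemma 1.** *In an orthogonal model, for any alarm time $\mathcal T$,*

$$\mathsf E_\tau[\#\{\text{moves of }q^k_h\text{ in }(\tau,\mathcal T]\}\mid\mathscr G_\tau]\le1+\frac{2+2h}{h^2}\,\mathsf E_\tau[(A^k_{\mathcal T}-A^k_\tau)^+\mid\mathscr G_\tau].$$

*Proof.* See Appendix A. ∎

In D-CUSUM with symmetric thresholds, sensor $k$ reports the moves of $q^k_\Delta$, and the center applies CUSUM to $\sum_kq^k_\Delta$. As shown in [4, Appendix A], its statistic is pathwise within $2K\Delta$ of the centralized one. With threshold $\nu+2K\Delta$, it therefore stops between $\mathcal S_\nu$ and $\mathcal S_{\nu+4K\Delta}$. By (2.2), it meets the false alarm constraint and loses at most $4K\Delta$ in every orthogonal model.

By Lemma 1, D-CUSUM satisfies (2.3) when $\Delta$ equals

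$$\Delta_R:=\frac{1+\sqrt{1+2R}}{R}\asymp\max\{R^{-1},R^{-1/2}\}.$$

#### 2.2.2. Randomized tracking

Huang, Yi and Zhang [6] track a sum of $K$ increasing counters by replacing bounded local errors with independent unbiased ones. Liu, Radunović and Vojnović [9] track sums of non-monotone random streams. Both works aim at a prescribed relative error and use feedback.

Our upper bound borrows the principle of unbiased local errors. It also uses the known device of sampling the terms of a telescoping sum with level-dependent probabilities; see [14] for simulation and [12] for one-bit estimation. Two further difficulties arise here. The false alarm constraint weights errors exponentially, and (2.1) conditions on the worst past outcome of the randomization.

## 3. M-CUSUM

We now define a multiscale rule, which we call M-CUSUM. Fix an integer $d\ge1$ and set

$$\Delta:=2^{-d},\qquad h_j:=2^{-j}\Delta,\qquad q^k_j:=q^k_{h_j},\qquad 0\le j\le d.$$

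For $j\ge1$, the difference $q^k_j-q^k_{j-1}$ equals $\pm h_j$ when $q^k_j$ is an odd multiple of $h_j$, and is zero otherwise. A maximal time interval on which it is nonzero is an *episode of level $j$*. Successive moves of $q^k_j$ alternately open and close such episodes.

Sensor $k$ sends three kinds of messages.

1. It reports the sign of every move of $q^k_0$, as in D-CUSUM.
2. When an episode of level $j$ opens, it tosses a private coin and *samples* the episode with probability $4^{-j}$. It reports the level and sign of a sampled episode when it opens, and its level again when it closes.
3. It sends a *tick* at each jump of $\Pi^k(A^k_t)$, where $\Pi^k$ is a private unit-rate Poisson process.

The alphabet has $3d+3$ letters. From these messages the center computes

$$\hat u^k_t:=q^k_0(t)+\sum_{j=1}^d4^j\bigl(q^k_j(t)-q^k_{j-1}(t)\bigr)\mathbf 1\{\text{a sampled episode of level }j\text{ is open at }t\}.$$

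Let $\rho^k(s)$ be the time of the first move of $q^k_0$ after $s$, and define

$$\hat U(s,t):=\sum_{k=1}^K\bigl(\hat u^k_t-q^k_0(\rho^k(s))\bigr)\mathbf 1\{\rho^k(s)\le t\}.$$

M-CUSUM raises the alarm at

$$\hat{\mathcal S}:=\inf\{\text{ticks }t:\ \hat U(s,t)\ge\hat\nu\text{ for some tick }s<t\},$$

where $\hat\nu:=\log\bigl(2(1+\gamma)(2+K\Delta^2)\bigr)+7Kd\Delta^2$.

The ticks make the center inspect its noisy statistic only once per unit of information, on average. Discarding the data of sensor $k$ between $s$ and $\rho^k(s)$ makes $\hat U(s,\cdot)$ free of all coins tossed before $s$.

### 3.1. Upper bound

The statistic $\hat U$ estimates

$$U(s,t):=\sum_k\bigl(u^k_t-u^k_{t\wedge\rho^k(s)}\bigr).$$

The next lemma shows that the discarded data cost only $K\Delta^2$.

**Lemma 2.** *Let $s$ be a finite stopping time and $a\ge0$. In an orthogonal model,*

$$\mathsf E_\infty\int_s^\infty\min\{1,e^{2(U(s,t)-a)}\}\,dA_t\le(2+K\Delta^2)e^{-a}.$$

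*If $s\ge\tau$, then*

$$\mathsf E_\tau\Bigl[\int_s^\infty\min\{1,e^{a-U(s,t)}\}\,dA_t\Bigm|\mathscr G_\tau\Bigr]\le a+2+K\Delta^2.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $\gamma>0$ and $R\ge7d\,4^d$. In every orthogonal model, M-CUSUM is $(\gamma,R)$-admissible and*

$$\mathcal J[\hat{\mathcal S}]-\mathcal J[\mathcal S]\le7+16Kd\,4^{-d}.$$

*Proof.* See Appendix A. ∎

Write

$$\varphi(R):=\frac{\log^2(2+R)}{R}.$$

For $R\ge28$, take the largest $d$ that Theorem 1 permits. Then $R<56d\,4^d$, so the loss is at most $7+CK\varphi(R)$. Each message has $O(\log\log R)$ bits. For $R<28$, D-CUSUM gives the same bound, since $\Delta_R\le C\varphi(R)$ in this range.

### 3.2. Lower bounds

**Theorem 2.** *Let $K\ge2$, $R>0$ and $\gamma\ge\gamma_0(K,R)$.*

*(a) There is an orthogonal model, depending on $K$, $R$ and $\gamma$, in which every $(\gamma,R)$-admissible rule has loss at least $cK\varphi(R)-16$.*

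*(b) For every universal rule, the supremum of its loss over independent models is at least $cK\varphi(R)-16$.*

**Theorem 3.** *Let $K\ge2$, $R>0$ and $\gamma\ge\gamma_0(K,R)$. For every universal rule with deterministic sensor maps, the supremum of its loss over independent models is at least $cK\Delta_R-16$.*

Both theorems rest on one construction. Sensors $2,\dots,K$ stop receiving information at random points of their paths, and sensor 1 then supplies the rest of the evidence. A hidden bit, common to all sensors, biases the unreported parts of their paths while barely changing the law of their messages.

A sensor could defeat this by reporting as soon as its clock stops. We prevent that with decoy pauses of random length. Random timing is used in a similar spirit in [7], to conceal the order of moves in a game.

**The model.** Fix an integer $b\ge4$ and a multiple $n\ge16b(R+1)$ of $b$. Set

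$$\delta:=(8Rb)^{-1/2},\qquad L:=\log\gamma,\qquad M:=\lfloor L/2\rfloor,\qquad\varepsilon:=e^{-L^2}.$$

Sensor $k$ observes $u^k$, where $du^k=\mp dA^k+(2\,dA^k/dt)^{1/2}dB^k$. The $B^k$ are independent Brownian motions, and the sign switches from $-$ to $+$ at the change.

The clocks are defined in *rounds* of unit length. In each round, draw independently a fair bit $\theta$ and variables $W_0,\dots,W_n$, with $W_i$ uniform on $[0,\varepsilon^{i+1}]$. Measuring time from the start of the round, put

$$t_0:=\tfrac12,\qquad s_{i+1}:=t_i+W_i,\qquad t_{i+1}:=s_{i+1}+\varepsilon^{n+2},\qquad0\le i\le n.$$

For large $\gamma$ we have $t_{n+1}<1$. The clocks are constant except for the following linear increases.

- On $[0,1/2]$, $A^1$ increases by $M$.
- For $k\ge2$, $A^k$ increases by $\delta^2/2$ on each *step* $[s_i,t_i]$ with $1\le i\le\sigma^k$.
- On $[s_{n+1},t_{n+1}]$, $A^1$ increases by $2L$.

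The halting index $\sigma^k\in\{0,\dots,n\}$ is determined by *weights* $w^k_i\in[1/2,3/2]$, $0\le i<n$, which we choose later. Each $w^k_i$ is a function of $(W_0,\dots,W_n)$ and the path of sensor $k$ up to $t_i$. With a fresh uniform variable $\Upsilon^k$ on $(0,1)$, set

$$\sigma^k:=n\wedge\min\Bigl\{i<n:\sum_{l\le i}(w^k_l)^\theta\ge2n\Upsilon^k\Bigr\}.$$

Here $(w)^\theta$ equals $w$ if $\theta=1$ and $1$ if $\theta=0$.

The clocks are bounded on bounded intervals. Girsanov's theorem therefore gives the likelihood ratio $\exp(u_t-u_{t\wedge\tau})$, even if all auxiliary variables are revealed at time $0$. This ratio is a function of the observations, so the model is orthogonal. Conditionally on the bits $\theta$ and the variables $W_i$ of all rounds, it is an independent model.

We will use only the following integrated constraints, for a number $\mathcal J^*$ and all $k,\tau$:

$$\begin{aligned}
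&\mathsf E_\infty[A_{\mathcal T}]\ge\gamma,\qquad \mathsf E_\tau[(A_{\mathcal T}-A_\tau)^+]\le\mathcal J^*\,\mathsf P_\tau(\mathcal T>\tau),\\
&\mathsf E_\tau[(m^k_{\mathcal T}-m^k_\tau)^+]\le R\,\mathsf E_\tau[(A^k_{\mathcal T}-A^k_\tau)^+]+(R+1)\,\mathsf P_\tau(\mathcal T>\tau).
\end{aligned}\tag{3.1}$$

An admissible rule satisfies (3.1) with $\mathcal J^*=\mathcal J[\mathcal T]$. The constraints are preserved under mixtures of models. Hence a universal rule satisfies them in our model, with $\mathcal J^*$ equal to the supremum of its delay over independent models.

**The unreported evidence.** Fix a rule and a round that it reaches with positive probability, and move the time origin to the start of that round. Put $\tau_i:=i/(2M)$ for $0\le i<M$. Let $\mathsf Q$ be the law obtained by drawing $I$ uniformly from $\{0,\dots,M-1\}$ and then using $\mathsf P_{\tau_I}(\,\cdot\mid\mathcal T>0)$. The symbol $\mathsf E$ without a subscript refers to $\mathsf Q$. Let $\mathscr H$ be generated by $I$, $\zeta$, all observations up to $t_0$, and $W_0,\dots,W_n$.

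Fix $k\ge2$ and omit it from the notation. The *virtual path* of the sensor is the path it would observe if it performed all $n$ steps. Write its increment over step $i$ as $\delta^2/2+\delta y_i$, and let $Y_i$ be the sum of the first $i$ increments. Under $\mathsf Q$, the $y_i$ are independent standard normal variables, independent of $\mathscr H$ and $\theta$. Given $\mathscr H$, $\theta$ and the virtual path,

$$\sigma=i\ \text{ with probability }\ \frac{(w_i)^\theta}{2n}\quad(i<n),\qquad\sigma=n\ \text{ with probability at least }\tfrac14.\tag{3.2}$$

Call $i\in\{0,\dots,n\}$ a *mark* if $b$ divides $i$, or if the sensor map, run on the virtual path, transmits during $[s_i,s_{i+1})$. Let $N$ be the number of marks smaller than $n$. Let $\lambda(i)$ be the last mark not exceeding $i$, and put $r_i:=Y_i-Y_{\lambda(i)}$.

The *view* $V$ consists of $\lambda(\sigma)$ and the path up to $t_{\lambda(\sigma)}$. The *residual* is $r_\sigma$. Restoring the index $k$, we denote these objects by $N^k$, $V^k$ and $r^k$, and set

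$$r:=\sum_{k\ge2}r^k,\qquad\Gamma:=\mathsf E\bigl[r+\log\mathsf E[e^{-r}\mid\mathscr H,V^2,\dots,V^K]\bigr].$$

The following lemma shows that this gap in Jensen's inequality is paid in delay.

**Lemma 3.** *Let $\gamma\ge\gamma_0(K,R,b,n)$. For any weights and any rule satisfying (3.1) with $\mathcal J^*\le2L$, there is a round for which*

$$\mathsf E[N^k]\le\frac{2n}b\quad(2\le k\le K)\qquad\text{and}\qquad\mathcal J^*\ge L+\Gamma-15.$$

*Proof.* See Appendix B. ∎

It remains to make $\Gamma$ large. At high rates we take $b=4^d$ and

$$w_i:=1-\frac12\sum_{j=1}^d2^{-j}f_j(i),\qquad f_j(i):=\operatorname{sign}(y_{i-4^j+1}+\dots+y_i),\tag{3.3}$$

with $f_j(i):=0$ for $i<4^j$. The $d$ scales together shift the mean residual by order $d\delta$. Yet they change the law of the view by only $O(1/b)$ in chi-square divergence, whatever the sensor does. Balancing $d\delta$ against $1/b=8R\delta^2$ produces $d^2/R$.

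**Lemma 4.** *There are absolute constants $0<R_1<1<R_0$ with the following property. In each case below, one can choose $b$ and $n$, depending only on $R$, and weights, such that the bounds $\mathsf E[N^k]\le2n/b$ imply the stated inequality.*

*(i) If $R\le R_1$, then $\Gamma\ge cK/R$.*

*(ii) If $R\ge R_0$, then $\Gamma\ge cK(\log R)^2/R-\log2$.*

*(iii) If $R\ge1$ and the sensor maps are deterministic, then $\Gamma\ge cK/\sqrt R-\log2$.*

*In (i) and (ii), the weights do not depend on the rule. In (iii), they depend on it only through the sensor maps.*

*Proof.* See Appendix C. ∎

*Proof of Theorems 2 and 3.* Recall that $\mathcal J[\mathcal S]\le L$ for large $\gamma$. If $\mathcal J^*>2L$, then $\mathcal J^*-\mathcal J[\mathcal S]>L$, which exceeds the claimed bounds for large $\gamma$. Otherwise, Lemma 3 gives $\mathcal J^*-\mathcal J[\mathcal S]\ge\Gamma-15$.

Parts (i) and (ii) of Lemma 4 now prove Theorem 2 for $R\notin(R_1,R_0)$. For $R\in(R_1,R_0)$, use the model built for $R_0$: the constraints (3.1) remain true when $R$ is increased, and $\varphi(R)\le C\varphi(R_0)$ on this interval.

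Part (iii) proves Theorem 3 for $R\ge1$. For $R<1$, Theorem 3 follows from Theorem 2(b), since $\Delta_R\le C\varphi(R)$. ∎

To summarize, let $\mathcal L_{\rm rand}$ be the infimum, over universal rules, of the worst loss over independent models. Let $\mathcal L_{\rm det}$ be the same infimum over deterministic universal rules. Let $\mathcal L_{\rm known}$ be the supremum, over orthogonal models, of the infimum of the loss over rules admissible in that model.

**Corollary 1.** *For $K\ge2$, $R>0$ and $\gamma\ge\gamma_0(K,R)$,*

$$cK\Delta_R-16\le\mathcal L_{\rm det}\le4K\Delta_R,\qquad cK\varphi(R)-16\le\mathcal L_{\rm rand},\ \mathcal L_{\rm known}\le CK\varphi(R)+7.$$

*The upper bounds hold for all $\gamma>0$. If $R=R(K)$ and $K\to\infty$, then $\sup_\gamma\mathcal L_{\rm det}$ stays bounded if and only if $R=\Omega(K^2)$. Each of $\sup_\gamma\mathcal L_{\rm rand}$ and $\sup_\gamma\mathcal L_{\rm known}$ stays bounded if and only if $R=\Omega(K\log^2K)$.*

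## 4. Conclusions

The guarantee of [4, Theorem 1] has the optimal order among deterministic universal rules, and at low communication rates randomization does not improve it. At high rates, randomization replaces $K/\sqrt R$ by $K\log^2R/R$. Larger alphabets, shared randomness and unlimited local memory bring no further improvement in order.

These are worst-case statements. The hard model depends on $\gamma$ and has very irregular clocks, so the lower bounds do not describe a fixed regular model, such as Brownian motions with constant drifts. Our constants are also far from sharp, and we do not claim that M-CUSUM is preferable in small networks.

M-CUSUM needs more storage than D-CUSUM. A sensor retains $O(d)$ extra bits between successive moves of $q^k_0$, which goes beyond the storage restriction in [4], and the center keeps several candidate change points. We have not determined the worst-case loss at high rates when the sensors are independent and the rule is also tailored to their law.

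## Appendix A

The seed is independent of the data. Hence the semimartingale decomposition of $u^k$ is unchanged in any filtration between $\{\mathscr F_t\}$ and $\{\mathscr F_t\vee\sigma(\zeta)\}$. For M-CUSUM, we let $\mathscr G_t$ also contain all coins tossed up to $t$. This only strengthens the conditional bounds.

*Proof of Lemma 1.* Let $x:=u^k-q^k_h$. The process $x^2$ lies in $[0,h^2]$ and drops by $h^2$ at each move. By Itô's formula,

$$h^2\,\#\{\text{moves in }(\tau,t]\}=x_\tau^2-x_t^2+\int_\tau^t(2\pm2x_s)\,dA^k_s+\text{a local martingale},$$

where the sign is that of the drift. Localize, stop at $\mathcal T\vee\tau$, take conditional expectations and apply monotone convergence. The argument also applies under $\mathsf P_\infty$. ∎

*Proof of Lemma 2.* Write $U_t=U(s,t)$ and $\rho^k=\rho^k(s)$. Split $A_t-A_s=A'_t+A''_t$, where

$$A''_t:=\sum_k\bigl(A^k_{t\wedge\rho^k}-A^k_s\bigr).$$

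The process $U$ has quadratic variation $2A'$. Its drift is $-A'$ under $\mathsf P_\infty$ and $+A'$ after the change. On the time scale $A'$, it is therefore a possibly stopped Brownian motion with variance parameter $2$ and drift $\mp1$. Its expected occupation density with respect to $dA'$ is at most $\min\{1,e^{\mp x}\}$. The contributions of $dA'$ to the two integrals are thus at most

$$\int_{\mathbb R}\min\{1,e^{2(x-a)}\}e^{-x}dx=2e^{-a},\qquad\int_{\mathbb R}\min\{1,e^{a-x}\}\min\{1,e^x\}\,dx=a+2.$$

To handle $dA''$, put $x^k_t:=u^k_{t\wedge\rho^k}-q^k_0(s)$ and

$$\Psi_t:=\sum_k\bigl(\Delta^2-(x^k_t)^2\bigr)\in[0,K\Delta^2].$$

Since $|x^k|\le1/2$, the drift of $\Psi$ is $-\sum_k(2\pm2x^k_t)\mathbf 1\{t<\rho^k\}\,dA^k_t\le-dA''_t$. So $\Psi+A''$ is a nonnegative local supermartingale, and $\mathsf E_\tau[A''_\infty\mid\mathscr G_\tau]\le K\Delta^2$. This proves the second inequality.

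Under $\mathsf P_\infty$, $e^U$ is a local martingale. Moreover, $\langle U,\Psi\rangle=0$, because different sensors are orthogonal and each $u^k$ enters $U$ and $\Psi$ on disjoint time intervals. Hence $e^U\Psi+\int e^U dA''$ is a nonnegative local supermartingale, and

$$\mathsf E_\infty\int_s^\infty e^{U_t}dA''_t\le K\Delta^2.$$

The first inequality follows, since $\min\{1,e^{2(U-a)}\}\le e^{U-a}$. ∎

*Proof of Theorem 1.* Put $v:=7Kd\Delta^2$ and $a:=\hat\nu-v$. Given the data, the ticks of all sensors form a Poisson process with mean measure $dA$. Their compensator is therefore $A$.

*Estimation error.* Condition on the data and the ticks, and fix ticks $s<t$. Since $|u^k-q^k_d|\le\Delta^2$, the difference $\hat U(s,t)-U(s,t)$ is a constant of absolute value at most $K\Delta^2$ plus a sum of at most $Kd$ independent centered variables.

A variable of level $j$ is bounded by $4^jh_j\le1$ and has variance at most $4^jh_j^2=\Delta^2$. For $|x|\le1$ and $|z|\le2$ we have $e^{zx}\le1+zx+5x^2$. Consequently, the conditional expectation of

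$$\exp\bigl(z(\hat U(s,t)-U(s,t))\bigr)\quad\text{is at most }e^v\quad\text{for }|z|\le2.\tag{A.1}$$

No episode of sensor $k$ is open at $\rho^k(s)$. So (A.1) remains true if we also condition on any coins tossed up to time $s$.

*False alarms.* Fix $i$ and let $s$ be the $i$th tick. By (A.1) with $z=2$, the conditional probability that $\hat U(s,t)\ge\hat\nu$ is at most $\min\{1,e^{2(U(s,t)-a)}\}$. Sum over later ticks, and apply the compensation formula and Lemma 2. The probability that this happens at some tick $t>s$ is at most

$$\alpha:=(2+K\Delta^2)e^{-a}=\frac1{2(1+\gamma)}.$$

Let $\mathcal N$ be the number of ticks up to the alarm. Then $\mathsf P_\infty(\mathcal N\le i)\le i\alpha$, and

$$\mathsf E_\infty[A_{\hat{\mathcal S}}]=\mathsf E_\infty[\mathcal N]\ge\sum_{i\ge0}(1-i\alpha)^+\ge\frac1{2\alpha}>\gamma.$$

*Delay.* Let $s$ be the first tick after $\tau$. The number of ticks in $(\tau,\hat{\mathcal S}]$ is at most $2$ plus the number of ticks $t>s$ with $\hat U(s,t)<\hat\nu$. By (A.1) with $z=-1$, each such event has conditional probability at most $\min\{1,e^{\hat\nu+v-U(s,t)}\}$. Compensation and Lemma 2 give

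$$\mathcal J[\hat{\mathcal S}]\le a+2v+4+K\Delta^2.$$

Since $\mathcal J[\mathcal S]\ge\log(1+\gamma)-1$, the loss is at most

$$5+\log(4+2K\Delta^2)+15Kd\Delta^2\le7+16Kd\Delta^2.$$

*Communication.* Let $\bar A:=\mathsf E_\tau[(A^k_{\hat{\mathcal S}}-A^k_\tau)^+\mid\mathscr G_\tau]$. We count the messages in $(\tau,\hat{\mathcal S}]$ in conditional expectation. Ticks contribute $\bar A$. By Lemma 1, moves of $q^k_0$ contribute at most $1+3\cdot4^d\bar A$.

By the same lemma, at most $1+\frac32h_j^{-2}\bar A$ episodes of level $j$ open. Whether an episode opens in $(\tau,\hat{\mathcal S}]$ does not depend on its own coin. Each sampled episode produces two messages, and at most one earlier episode closes. So level $j$ contributes at most $1+2\cdot4^{-j}+3\cdot4^d\bar A$.

The total is at most $\bigl(3(d+1)4^d+1\bigr)\bar A+d+2$, which gives (2.3). ∎

## Appendix B

*Proof of Lemma 3.* Asymptotic notation refers to $\gamma\to\infty$ with $K,R,b,n$ fixed. It is uniform in the rule and the weights.

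*Step 1: choice of the round.* We select a window with few false alarms, as in Lai [8]. For large $\gamma$, each round adds at most $3L$ to $A$. In the original time scale, this gives $3L\sum_{j\ge0}\mathsf P_\infty(\mathcal T>j)\ge\gamma$. Also, $\sum_j\mathsf P_\infty(j<\mathcal T\le j+1)\le1$. Hence there is a round for which, after moving the origin to its start, $\mathsf P_\infty(\mathcal T>0)>0$ and

$$\mathsf P_\infty(\mathcal T\le1\mid\mathcal T>0)\le4L/\gamma.\tag{B.1}$$

Write $\tau=\tau_I$ and $Z_t:=u_t-u_{t\wedge\tau}$. Under $\mathsf Q$, the process $X_t:=Z_t-(A_t-A_\tau)^+$ is a continuous martingale with $\langle X\rangle_1\le6L$. With stars denoting suprema of absolute values over $[0,1]$, the exponential martingale inequality gives

$$\mathsf Q(X^*>L/5)\le2e^{-L/300},\qquad\mathsf E[(Z^*)^2]=O(L^2),\qquad\mathsf E[e^{2Z^*}]\le e^{CL}.\tag{B.2}$$

Let $F:=\{\mathcal T<s_{n+1}\}$. On $\{X^*\le L/5\}$ we have $Z_{s_{n+1}}\le L/2+Kn\delta^2/2+L/5\le3L/4$. A change of measure and (B.1) yield

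$$\mathsf Q(F)\le4Le^{-L/4}+2e^{-L/300}.\tag{B.3}$$

*Step 2: the number of marks.* Let $k\ge2$. Each round adds at most $n\delta^2/2$ to $A^k$. Each round completed after $\tau$ adds at least $2L$ to $A-A_\tau$. Thus

$$\mathsf E[(A^k_{\mathcal T}-A^k_\tau)^+]\le\frac{n\delta^2}2\Bigl(1+\frac{\mathcal J^*}{2L}\Bigr)\le n\delta^2.$$

By (3.1),

$$\mathsf E[(m^k_{\mathcal T}-m^k_\tau)^+]\le Rn\delta^2+R+1\le\frac{3n}{16b}.\tag{B.4}$$

On $\{\sigma^k=n\}\setminus F$, each mark not divisible by $b$ corresponds to a distinct actual message in $(\tau,\mathcal T]$. By (3.2),

$$\tfrac14\,\mathsf E[N^k-n/b]\le\frac{3n}{16b}+n\,\mathsf Q(F).$$

Together with (B.3), this gives $\mathsf E[N^k]\le2n/b$ for large $\gamma$.

*Step 3: halting is almost never reported in time.* Call a message of sensor $k\ge2$ *late* if it is sent in $[s_{\sigma^k+1},t_{n+1}]$. Let $D$ be the event that some late message is sent no later than $\mathcal T$. Put $p:=\lceil\varepsilon^{-1/2}\rceil$.

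For $0\le i\le n$, run the sensor map on the virtual path frozen at $t_i$, and consider its first $p$ transmission times from $t_i$ onward. These times and $t_i$ are jointly independent of $W_i$. Moreover, $t_{n+1}-s_{i+1}\le(2n+2)\varepsilon^{i+2}$. The probability that one of these times lies in $[s_{i+1},t_{n+1}]$ is therefore at most $p(2n+2)\varepsilon$.

If this happens for no $i$ and $k$, then $D$ forces some sensor $k\ge2$ to send more than $p$ messages in $(\tau,\mathcal T]$. A union bound, Markov's inequality and (B.4) give

$$\mathsf Q(D)=O(\sqrt\varepsilon)=O(e^{-L^2/2}).\tag{B.5}$$

Let $\mathscr V$ be generated by $\mathscr H$, the views, and the increments of $u^1$ on $[s_{n+1},t_{n+1}]$. These increments are independent of the views and residuals, given $\mathscr H$. Hence $\Gamma=\mathsf E[g]$, where

$$g:=\mathsf E[r\mid\mathscr V]+\log\mathsf E[e^{-r}\mid\mathscr V]\ge0.$$

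The actual and virtual paths of sensor $k$ agree up to $s_{\sigma^k+1}$. By the definition of a mark, all its messages before that time precede $s_{\lambda(\sigma^k)+1}$. They are therefore determined by $\mathscr H$ and $V^k$.

Run the fusion map up to time $t_{n+1}$ with the late messages deleted. Let $G$ be the event that it stops in $[s_{n+1},t_{n+1}]$, and $G'$ the event that it has not stopped by $t_{n+1}$. Let $\mathcal T^\circ$ be its stopping time truncated at $t_{n+1}$. All three objects are $\mathscr V$-measurable. Outside $D$ we have $\mathcal T^\circ=\mathcal T\wedge t_{n+1}$, and $(G\cup G')^c\subset F\cup D$.

Put $Z:=Z_{\mathcal T^\circ}$. Optional stopping, (3.1), (B.2) and (B.5) give

$$\mathsf E[Z]\le\mathcal J^*+o(1).\tag{B.6}$$

*Step 4: the false alarm constraint.* Define

$$\pi_i:=\frac{\exp(-u_{\tau_i})}{\sum_{l<M}\exp(-u_{\tau_l})}.$$

Given $I=i$, the variable $u_{\tau_i}-u_{\tau_l}$ is normal with mean $-|i-l|$ and variance $2|i-l|$. Using $\sum x_l\le(\sum\sqrt{x_l})^2$ and Jensen's inequality, we obtain

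$$\mathsf E[-\log\pi_I]\le2\log\sum_{l\in\mathbb Z}e^{-|l|/4}\le2\log9.\tag{B.7}$$

Since $\sum_i\pi_i=1$, a change of measure at $\mathcal T$ and (B.1) give

$$\mathsf E\bigl[\pi_Ie^{L-Z_{\mathcal T}};\ s_{n+1}\le\mathcal T\le t_{n+1}\bigr]\le\frac\gamma M\,\mathsf P_\infty(\mathcal T\le1\mid\mathcal T>0)\le9.$$

By the Cauchy–Schwarz inequality, (B.2) and (B.5), $\mathsf E[e^{L-Z};D]=o(1)$. Thus $\mathsf E[\pi_Ie^{L-Z};G]\le10$.

On $G$, the variable $Z-r$ is $\mathscr V$-measurable. Hence, on $G$,

$$\mathsf E[\pi_Ie^{L-Z}\mid\mathscr V]=\exp\bigl(\log\pi_I+L-\mathsf E[Z\mid\mathscr V]+g\bigr).$$

The inequality $x\le e^x$ and (B.7) now yield

$$\mathsf E[Z-L;G]\ge\mathsf E[g;G]-10-2\log9.$$

On $G'\cap\{X^*\le L/5\}$ we have $Z-L\ge L/2$. The part of the sample space covered by neither case has exponentially small probability. By (B.2), it contributes $o(1)$ to $\mathsf E[Z-L]$. Combining these facts with (B.6),

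$$\mathcal J^*-L\ge\mathsf E[\min\{g,L/2\}]-10-2\log9-o(1).$$

Finally, $0\le g\le\mathsf E[|r|+e^{-r}\mid\mathscr V]$, and $|r|\le\sum_{k\ge2}\sum_{i\le n}(\delta^2/2+\delta|y^k_i|)$. So $\mathsf E[g^2]=O(1)$ and $\mathsf E[\min\{g,L/2\}]=\Gamma-o(1)$. Since $10+2\log9<15$, the lemma follows. ∎

## Appendix C

We work with one sensor $k\ge2$ and omit its index where possible. Let $\mathscr Y_i$ be generated by $\mathscr H$ and the virtual path up to $t_i$. The marks and weights are adapted to this filtration. For a mark $l<n$, let $l'$ be the next mark, and put

$$\ell_l:=\mathsf E[l'-l\mid\mathscr Y_l]\in[1,b],\qquad a_l:=\mathsf E\Bigl[\sum_{i=l}^{l'-1}(w_i-1)\Bigm|\mathscr Y_l\Bigr].$$

Sums over $l$ range over the marks smaller than $n$.

Write $\mathsf Q^\theta$ and $\mathsf E^\theta$ for the law and expectation given the hidden bit. By (3.2), the likelihood ratio of $(\mathscr H,V)$ under $\mathsf Q^1$ against $\mathsf Q^0$ is

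$$\Lambda=1+\frac{a_l}{\ell_l}\ \text{ on }\{\lambda(\sigma)=l<n\},\qquad\Lambda=1-\frac1n\sum_{i<n}(w_i-1)\ \text{ on }\{\sigma=n\}.$$

In particular, $\Lambda\in[1/2,3/2]$. Again by (3.2),

$$\chi^2:=\mathsf E^0[(\Lambda-1)^2]=\frac1{2n}\mathsf E\sum_l\frac{a_l^2}{\ell_l}+\frac1{2n^2}\mathsf E\Bigl(\sum_{i<n}(w_i-1)\Bigr)^2,\tag{C.1}$$

$$\beta:=\mathsf E^0[r_\sigma]-\mathsf E^1[r_\sigma]=\frac1{2n}\mathsf E\sum_{i<n}r_i(1-w_i).\tag{C.2}$$

**Lemma 5.** *If $\delta^2b\le1$, then*

$$\Gamma\ge\frac12\sum_{k\ge2}\bigl(\beta_k-\chi_k^2-12\chi_k\delta\sqrt b\bigr)-\log2.$$

*Proof.* Given $\mathscr H$ and $\theta$, the sensors are independent. With $\bar\Lambda:=\prod_k\Lambda^k$, the posterior probability of $\theta=1$ is $\bar\Lambda/(1+\bar\Lambda)$. Put $\bar r^k:=\mathsf E^1[r^k\mid\mathscr H,V^k]$. Keeping only the term $\theta=1$ and applying Jensen's inequality,

$$\log\mathsf E[e^{-r}\mid\mathscr H,V^2,\dots,V^K]\ge\log\frac{\bar\Lambda}{1+\bar\Lambda}-\sum_k\bar r^k.$$

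Jensen's inequality also gives $\mathsf E^1\log(1+1/\bar\Lambda)\le\log2$ and $\mathsf E^0\log(1+\bar\Lambda)\le\log2$. Since $\mathsf E^1[r^k-\bar r^k]=0$, averaging over $\theta$ yields

$$\Gamma\ge\frac12\sum_k\mathsf E^0[r^k-\bar r^k+\log\Lambda^k]-\log2.$$

For $x\ge-1/2$ we have $\log(1+x)\ge x-x^2$, so $\mathsf E^0\log\Lambda^k\ge-\chi_k^2$.

Next, $\mathsf E^0[\bar r^k]=\mathsf E^1[r^k/\Lambda^k]$. The likelihood ratio of $\mathscr H$, the virtual path and $\sigma^k$ is at most $3/2$. Therefore

$$\bigl|\mathsf E^0[\bar r^k]-\mathsf E^1[r^k]\bigr|\le3\,\mathsf E^0\bigl[|r^k|\,|\Lambda^k-1|\bigr]\le3\chi_k\bigl(\mathsf E^0[(r^k)^2]\bigr)^{1/2}.$$

The indices $i$ and $\lambda(i)$ lie in the same deterministic block of length $b$. Doob's inequality gives $(\mathsf E[r_i^2])^{1/2}\le4\delta\sqrt b+\delta^2b/2$. Hence

$$\mathsf E^0[(r^k)^2]=\frac1{2n}\sum_{i<n}\mathsf E[r_i^2]\le16\delta^2b,$$

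which completes the proof. ∎

*Proof of Lemma 4(i).* Take $b=4$ and $w\equiv1$. Then $\theta$ plays no role, and $\Gamma$ is the sum of the corresponding quantities for single sensors.

Given $\mathscr H$ and a view with $\lambda(\sigma)=l<n$, the probability that $\sigma=l$ is $1/\ell_l\ge1/4$. The residual is zero in that case, and also when $\sigma=n$. Therefore $\mathsf E[e^{-r_\sigma}\mid\mathscr H,V]\ge1/4$.

In expectation, at least $n/2$ indices $i<n$ are not marks. For each of them, the drift part of $r_i$ is at least $\delta^2/2$. The noise part of $r_i$ involves at most the last three steps. Hence $\mathsf E[r_\sigma]\ge\delta^2/8-3\delta/2$, and

$$\Gamma\ge(K-1)\bigl(\delta^2/8-3\delta/2-\log4\bigr).$$

Since $\delta^2=1/(32R)$, this is at least $cK/R$ for small $R$. ∎

*Proof of Lemma 4(ii).* Let $b=4^d$ be the smallest power of $4$ that is at least $10^7R/(\log R)^2$. Take $n\ge b^2$ and the weights (3.3). Write $b_j:=4^j$, and note that $\delta^2b=1/(8R)\le1$.

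*The view changes little.* Extend the sequence $(y_i)$ beyond $n$ by independent standard normal variables. The variable $f_j(i+b_j)$ is centered and independent of $\mathscr Y_i$, and $l'$ is a stopping time. Thus

$$\mathsf E\Bigl[\sum_{i=l}^{l'-1}f_j(i+b_j)\Bigm|\mathscr Y_l\Bigr]=0.$$

Shifting the range of summation by $b_j$ changes the sum by at most $2b_j$. Consequently,

$$|a_l|\le\frac12\sum_{j=1}^d2^{-j}\min\{\ell_l,2b_j\}\le3\sqrt{\ell_l},$$

where the last step splits the sum at $2^j=\sqrt{\ell_l}$. The first term of (C.1) is therefore at most $9\,\mathsf E[N]/(2n)\le9/b$.

The variables $f_j(i)$ and $f_j(i')$ are independent when $|i-i'|\ge b_j$, so $\mathsf E(\sum_{i<n}f_j(i))^2\le2nb_j$. By Minkowski's inequality, the second term of (C.1) is at most $d^2/(4n)\le1/b$. We conclude that

$$\chi^2\le10/b.\tag{C.3}$$

*The residual is shifted.* Put $x_l:=Y_{l'}-Y_l$. Wald's second identity gives $\mathsf E\sum_l(y_{l+1}+\dots+y_{l'})^2=n$. By the Cauchy–Schwarz inequality,

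$$\mathsf E\sum_l|x_l|\le\frac{n\delta^2}2+\delta\sqrt{n\,\mathsf E[N]}\le\frac{2n\delta}{\sqrt b}.$$

For $b_j\le i<n$,

$$r_i=\Bigl(r_{i-b_j}+\frac{b_j\delta^2}2\Bigr)+\delta(y_{i-b_j+1}+\dots+y_i)-\sum_{l:\ i-b_j<l'\le i}x_l.$$

The first term is independent of $f_j(i)$. The expected product of the second term with $f_j(i)$ is $\delta2^j\sqrt{2/\pi}$. Each $x_l$ occurs in the last term for at most $b_j$ values of $i$. Since $n\ge16b$,

$$\sum_{i<n}\mathsf E[r_if_j(i)]\ge\frac23\,n\delta\,2^j-b_j\,\frac{2n\delta}{\sqrt b}.$$

Substituting in (C.2),

$$\beta\ge\frac\delta4\sum_{j=1}^d\Bigl(\frac23-2\cdot2^{j-d}\Bigr)\ge\frac{d\delta}6-\delta.\tag{C.4}$$

*Conclusion.* By (C.3) and (C.4), each summand in Lemma 5 is at least $\delta(d/6-39)-10/b$. For large $R$ we have $d\ge\frac12\log R$ and $d/6-39\ge d/12$. The choices of $b$ and $\delta$ then give

$$\frac{d\delta}{12}\ge\frac{(\log R)^2}{24\sqrt{32\cdot10^7}\,R}\ge2\cdot10^{-6}\,\frac{(\log R)^2}R,\qquad\frac{10}b\le10^{-6}\,\frac{(\log R)^2}R.$$

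The claim follows from Lemma 5. ∎

*Proof of Lemma 4(iii).* Take $b=8$. For a mark $l<n$ and $l\le i<l'$, define

$$\mu_l:=\frac1{\ell_l}\mathsf E\Bigl[\sum_{j=l}^{l'-1}r_j\Bigm|\mathscr Y_l\Bigr],\qquad f_i:=\operatorname{sign}(r_i-\mu_l),$$

$$\bar f_l:=\frac1{\ell_l}\mathsf E\Bigl[\sum_{j=l}^{l'-1}f_j\Bigm|\mathscr Y_l\Bigr],\qquad w_i:=1-\frac{f_i-\bar f_l}4.$$

These conditional expectations integrate the future virtual steps against their post-change law, which does not involve the weights. Because the sensor map is deterministic, they are functions only of $(W_0,\dots,W_n)$ and the sensor's own path up to $t_l$. The formulas therefore define legitimate weights in every round.

By construction, $a_l=0$. The sums of $w_i-1$ between consecutive marks are martingale differences bounded by $(l'-l)/2$. Hence $\mathsf E(\sum_{i<n}(w_i-1))^2\le nb/4$, and (C.1) gives $\chi^2\le1/n$.

The sums of $r_i-\mu_l$ and of $f_i-\bar f_l$ over $l\le i<l'$ both have conditional mean zero. So (C.2) becomes

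$$\beta=\frac1{8n}\mathsf E\sum_l\sum_{i=l}^{l'-1}|r_i-\mu_l|.$$

Put $x:=\delta\sqrt b/16$. For $i>l$, the variable $Y_i-Y_l$ is conditionally normal with variance $\delta^2(i-l)$, given $\mathscr Y_l$. It falls within $x$ of $\mu_l$ with probability at most $x/(\delta\sqrt{i-l})$. Since $l'-l\le b$, the expected number of indices $i<n$ with $|r_i-\mu_{\lambda(i)}|\le x$ is at most

$$\mathsf E[N]\Bigl(1+\frac{2x\sqrt b}\delta\Bigr)\le\frac n2.$$

Thus $\beta\ge x/16=\delta\sqrt b/256$.

Recall that $\delta\sqrt b=(8R)^{-1/2}$. If $n$ is large enough in terms of $R$, each summand in Lemma 5 is at least $(8R)^{-1/2}/512$. The claim follows. ∎
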